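# The Optimal Covariance for Adaptive Filtering with m-Dependent Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive filters with averaging have the same limiting covariance as least squares, and this covariance is usually regarded as optimal. We find the covariance that is optimal among all estimators when the signals are stationary and $m$-dependent, $m$ is known, and a moment of order greater than four is bounded. At every such law we determine the local asymptotic minimax risk over weak neighborhoods, for bounded continuous bowl-shaped losses. It is the risk of a normal law whose covariance is given by a projection. No density, linearity or Markov assumption is needed, and one estimator attains the bound at every law. The result extends to smooth functions of finite-dimensional moments, under a corresponding moment bound. Least squares is optimal exactly when a third-order condition holds. The condition fails on an open dense set of laws, and the loss of efficiency can be arbitrarily large even for white signals.

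**Keywords.** adaptive filtering, $m$-dependence, asymptotic optimality, local asymptotic minimax bound.

**Mathematics subject classification.** 93E11, 62M09, 62G20, 60G10.

## 1 Introduction

This paper determines how accurately the Wiener vector can be estimated from signals with a finite range of dependence.

Let $X_n=(\varphi_n,y_n)\in\mathbb R^r\times\mathbb R$ be stationary, with $R=E\varphi_n\varphi_n'>0$ and $q=E\varphi_ny_n$. The Wiener vector is $\theta=R^{-1}q$. Put $\xi_n=\varphi_n(y_n-\varphi_n'\theta)$ and $\Sigma_0=\sum_tE\xi_0\xi_t'$. Yin [1] studied the recursion

$$\theta_{n+1}=\bar\theta_n+n^{-\gamma}\sum_{i\le n}\varphi_i(y_i-\varphi_i'\theta_i),\qquad \bar\theta_n=\frac1n\sum_{i\le n}\theta_i,\qquad \tfrac12<\gamma<1 .$$

He obtained for $\sqrt n(\bar\theta_n-\theta)$ a normal limit with the least squares covariance

$$\Gamma_0=R^{-1}\Sigma_0R^{-1},\tag{1.1}$$

and concluded that the algorithm is asymptotically optimal.

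The hypothesis in [1] is a moving average condition of order $m$, and the proof there treats the signals as $m$-dependent. We work with $m$-dependence itself, a standard assumption in adaptive filtering [2]. It says that $(X_t)_{t\le0}$ and $(X_t)_{t>m}$ are independent.

This assumption carries information. If $a$ is a centered function of $(X_t)_{t\le 0}$ and $b$ a centered function of $(X_t)_{t>m}$, then $ab$ has mean zero. Its time average can be subtracted from an estimator, and this may reduce the variance. Let $\Gamma_*$ be the covariance left after all such corrections.

Our main result, Theorem 4.5, says that nothing further can be gained. For known $m$ and under a moment bound, $\Gamma_*$ gives the exact local asymptotic minimax risk over weak neighborhoods at *every* stationary $m$-dependent law. Theorem 4.1 provides an estimator that attains it.

Section 2 reviews earlier work. Section 3 defines the bound and the estimator. Section 4 contains the main theorems and their proofs. Section 5 compares $\Gamma_*$ with (1.1).

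## 2 Asymptotic optimality

In stochastic approximation, optimality usually means that no gain matrix gives a smaller limiting covariance. The averaging methods of [1], [3] and [4] are optimal in this sense. Optimality among all estimators depends on which laws are admitted.

For independent data with unrestricted law, empirical moments are locally asymptotically minimax [5]. Empirical estimators are also efficient for Markov chains with unrestricted kernel [6], [7]. For time series under moment restrictions, Hansen [8] computed a bound within the class of generalized method of moments estimators. The recent paper [9] proves convolution and minimax bounds beyond that class, using regenerative processes built from blocks as alternatives. These results do not cover a fixed range of dependence, which imposes infinitely many nonlinear restrictions.

For linear moving averages, it is classical that sample covariances can be inefficient [11], [12]. Walker [10] improved them by regression on sample correlations at lags greater than $m$. Our estimator is the nonlinear version of this control variate idea, and its analysis is routine.

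The main contribution is the lower bound, which requires alternatives that are stationary and exactly $m$-dependent. Exponential tilting, and concatenation of long independent blocks with a random phase, in general destroy this property. Perturbing a finite-memory function of white noise does not cover all cases either, because some $m$-dependent processes have no such representation [13], [15].

We instead use a representation by products of operators, an idea found for finitely dependent processes in [13] and [14]. After a little noise is added, we approximate solutions of the linearized constraints by finite-rank perturbations of these operators (Proposition 4.3). We then show that a little more noise makes the perturbed functionals positive (Proposition 4.4).

## 3 The bound and a corrected estimator

### 3.1 The covariance $\Gamma_*$

Fix $m\ge1$ and a closed subset $\mathcal X$ of a Euclidean space. Let $P$ be a stationary $m$-dependent law on $\mathcal X^{\mathbb Z}$. A function is *local* if it depends on finitely many coordinates, and $f_t$ denotes the translate of $f$ by $t$. For square integrable local functions put

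$$\langle f,\tilde f\rangle=\sum_{t\in\mathbb Z}\operatorname{Cov}(f,\tilde f_t).$$

For vector-valued functions this is a matrix. If a scalar $f$ depends on $j$ consecutive coordinates, then

$$\|f\|^2:=\langle f,f\rangle=\lim_n n^{-1}\operatorname{Var}(f_1+\dots+f_n)\le(j+m)\operatorname{Var}f. \tag{3.1}$$

The inequality holds because the translates in each residue class modulo $j+m$ are independent. Let $\mathcal H$ be the Hilbert space obtained by discarding null elements and completing.

Let $\mathcal N\subset\mathcal H$ be the closed span of the products $ab$, where $a$ and $b$ are bounded centered local functions of $(X_t)_{t\le0}$ and $(X_t)_{t>m}$ respectively.

We treat parameters of the form

$$\theta(P)=g\big(E_Ph(X_1,\dots,X_s)\big)\in\mathbb R^r,$$

with influence function $\chi=\dot g(Eh)(h-Eh)$. The Wiener vector corresponds to $h=(\varphi_1\varphi_1',\varphi_1y_1)$ and $g(R,q)=R^{-1}q$. In that case $\chi=R^{-1}\xi_1$ and $\langle\chi,\chi\rangle=\Gamma_0$.

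Let $\chi^*$ be the componentwise projection of $\chi$ onto $\mathcal N^\perp$, and define $\Gamma_*(P)=\langle\chi^*,\chi^*\rangle$. Equivalently,

$$\lambda'\Gamma_*(P)\lambda=\inf_{c\in\mathcal N}\|\lambda'\chi-c\|^2,\qquad\lambda\in\mathbb R^r. \tag{3.2}$$

### 3.2 The estimator

List all pairs $(a_j,b_j)$ in which $a_j$ is the sine or cosine of a rational linear form in finitely many of the $X_t$ with $t\le0$, and $b_j$ is such a function of the $X_t$ with $t>m$. Allowing repetitions, arrange that the $j$th pair involves only $-j<t\le m+j$.

These functions are total in $L^2$ of every finite-dimensional law. By independence and (3.1), the functions

$$c_j=(a_j-Ea_j)(b_j-Eb_j)$$

therefore span a dense subspace of $\mathcal N$, whatever $P$ is.

Given $X_1,\dots,X_n$, put $k=\lceil\log n\rceil$ and $w=2k+2m+s$. Let $\bar f$ be the average of $f_t$ over $2w<t\le n-2w$. Let $\tilde c$ be the vector with entries $(a_j-\bar a_j)(b_j-\bar b_j)$, $j\le k$, where $\bar a_j$ and $\bar b_j$ are held fixed under translation. Define

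$$\hat c=\overline{\tilde c},\qquad \hat C=\sum_{|t|\le w}\overline{\tilde c\,\tilde c_t'},\qquad \hat G=\sum_{|t|\le w}\overline{(h-\bar h)\,\tilde c_t'},$$

$$\hat\theta_n=g(\bar h)-\dot g(\bar h)\,\hat G\,(\hat C+k^{-1}I)^{-1}\hat c. \tag{3.3}$$

Set $\hat\theta_n=0$ if this expression is undefined. For the Wiener vector, the first term of (3.3) is the least squares estimator.

## 4 Attainability and the lower bound

Section 4.1 states the assumptions and Section 4.2 analyzes the estimator. Sections 4.3 and 4.4 construct families of $m$-dependent laws. Section 4.5 proves the minimax theorem. Throughout, $K$ denotes a positive constant whose value may change.

### 4.1 Assumptions

**(A1)** The function $h$ is continuous and $|h(x)|\le K(1+|x|^\kappa)$ for some $\kappa\ge1$. The function $g$ is continuously differentiable on an open set $O$.

**(A2)** Numbers $m\ge1$, $p>2\kappa$ and $M<\infty$ are fixed. The model $\mathcal P$ consists of all stationary $m$-dependent laws on $\mathcal X^{\mathbb Z}$ with $E|X_1|^p<M$ and $Eh\in O$. It carries the topology of weak convergence of finite-dimensional distributions.

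For the Wiener vector these conditions ask for a moment of order $p>4$ and for $R>0$.

### 4.2 Limiting distribution of the estimator

**Theorem 4.1.** *Assume (A1) and (A2), and let $P\in\mathcal P$. Under $P$,*

$$\sqrt n\,(\hat\theta_n-\theta(P))\Rightarrow N(0,\Gamma_*(P)).$$

*If $Q_n\to P$ in $\mathcal P$, then the laws of $\sqrt n(\hat\theta_n-\theta(Q_n))$ under $Q_n$ are tight, and every limit point is $N(0,\Gamma)$ for some $\Gamma\le\Gamma_*(P)$.*

Proof: Compute everything under $Q_n$. Put $c=(c_1,\dots,c_k)'$, $C=\langle c,c\rangle$, $G=\langle h,c\rangle$ and $W=G(C+k^{-1}I)^{-1}$. Only lags $|t|\le w$ contribute to $C$ and $G$.

Expand $\hat C$ and $\hat G$ as polynomials in empirical averages. There are at most $Kk^K$ of these averages. Each is the average of an $O(k)$-dependent sequence with bounded second moment, so it lies within $K\sqrt{k/n}$ of its mean in $L^2$. Hence $\hat C-C$, $\hat G-G$ and $\bar c$ are $O_p(k^Kn^{-1/2})$.

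Also $\hat c_j=\bar c_j-(\bar a_j-Ea_j)(\bar b_j-Eb_j)$, and $(C+k^{-1}I)^{-1}$ has norm at most $k$. It follows that

$$\sqrt n\,\hat G(\hat C+k^{-1}I)^{-1}\hat c=\sqrt n\,W\bar c+o_p(1).$$

The right side is $O_p(1)$, because $WCW'\le\langle h,h\rangle$. The delta method now gives

$$\sqrt n(\hat\theta_n-\theta(Q_n))=\sqrt n\,\bar z+o_p(1),\qquad z=\chi-\dot g(Eh)Wc .$$

The vector $W'\dot g(Eh)'\lambda$ minimizes $u\mapsto\|\lambda'\chi-u'c\|^2+|u|^2/k$. So for every fixed finitely supported $u$ and all large $n$,

$$\|\lambda'z\|_{Q_n}^2\le\|\lambda'\chi-u'c\|^2_{Q_n}+|u|^2/k\longrightarrow\|\lambda'\chi-u'c\|_P^2 .$$

The convergence follows from weak convergence and the moment bound. By (3.2), the matrices $\langle z,z\rangle$ are bounded and their limit points are at most $\Gamma_*(P)$. If $Q_n=P$, they are also at least $\Gamma_*(P)$.

Finally, $(z_t)$ is $O(k)$-dependent and $E|z|^{2+\epsilon}\le Kk^K$ for some $\epsilon>0$. Split $\sqrt n\,\bar z$ into independent blocks of length $\lfloor\sqrt n\rfloor$, separated by stretches of length $O(k)$. The omitted terms have variance $O(k^Kn^{-1/2})$. Rosenthal's inequality, applied to residue classes, shows that the Lyapunov sum of the blocks is $O(k^Kn^{-\epsilon/4})$. The central limit theorem therefore applies along every subsequence on which $\langle z,z\rangle$ converges. □

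### 4.3 An approximation result

In this subsection and the next, $P$ is a stationary $m$-dependent law on a finite alphabet $\mathcal A$. Its one-dimensional marginal $\pi$ charges every point.

A *word* is a finite string $a=f_1\cdots f_n$ of real functions on $\mathcal A$. We write $1$ for the constant function and $\emptyset$ for the empty word. A *functional* is a real function of words that is linear in each letter. On words of length $n$ it is the same thing as a signed measure on $\mathcal A^n$.

Identify $P$ with the functional $P(a)=E\prod_if_i(X_i)$. By Kolmogorov's theorem, the stationary $m$-dependent laws are exactly the functionals whose signed measures are nonnegative and which satisfy

$$P(\emptyset)=1,\qquad P(1a)=P(a1)=P(a),\qquad P(a1^mb)=P(a)P(b). \tag{4.1}$$

A *direction* at $P$ is a functional $D$ that satisfies the linearized equations

$$D(\emptyset)=0,\qquad D(1a)=D(a1)=D(a),\qquad D(a1^mb)=D(a)P(b)+P(a)D(b). \tag{4.2}$$

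For a functional $\mu$, let $|\mu|_n$ be the supremum of $|\mu(f)|$ over functions $f$ on $\mathcal A^n$ with $P(f^2)\le1$. When $P$ has full support,

$$|\mu|_n^2=\sum_{x\in\mathcal A^n}\mu(x)^2/P(x).$$

By Jensen's inequality, this norm does not increase when the same Markov kernel is applied to $\mu$ and $P$.

Assume from now on that, for all strings $x,\tilde x$ of symbols,

$$K^{-1}P(x)P(\tilde x)\le P(x\tilde x)\le KP(x)P(\tilde x). \tag{4.3}$$

This will be arranged in Section 4.5 by adding noise.

Let $\mathcal R$ be the space of signed measures $\mu$ on $\mathcal A^{\mathbb N}$ that have a bounded density with respect to $P$ and satisfy

$$\mu(a1^mb)=\mu(a)P(b)\quad\text{for all words }a,b\text{, possibly empty}.$$

Put $(A_f\mu)(b)=\mu(fb)$ and $A=A_1$. Each $A_f$ maps $\mathcal R$ into itself, and $A^m\mu=\mu(\emptyset)P$ on $\mathcal R$. Define

$$\mathcal R^0=\{\gamma\in\mathcal R:A\gamma=0\},\qquad\beta_u(b)=P(ub),\qquad\alpha_v(a)=P(av).$$

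Note that $\beta_u\in\mathcal R$. An *elementary direction* is a functional of the form

$$D_{v,\gamma}(z)=\sum_{ab=z}P(av)\gamma(b),\qquad v\text{ a word},\ \gamma\in\mathcal R^0, \tag{4.4}$$

where the sum runs over all splittings of the word $z$. We shall approximate directions by finite sums of these.

For this we need nonstationary objects. A *placed word* is a family $(f_t)_{t\in\mathbb Z}$ with $f_t=1$ for all but finitely many $t$. It *lives in* a set if $f_t=1$ off that set. A *gap* is an integer interval $(i,i+m]$. A multilinear function $\nu$ of placed words is *admissible* if, for every gap,

$$\nu(ab)=\nu(a)P(b)+P(a)\nu(b) \tag{4.5}$$

whenever $a$ lives to the left of the gap and $b$ to its right. In particular, $\nu$ has total mass zero.

Write $\alpha_v\otimes_t\mu$ for the function that applies $\alpha_v$ to the letters at sites $\le t$ and $\mu$ to those at sites $>t$. Let $\mathcal L_t$ consist of the finite sums of such functions in which $\mu$ has bounded density. Since $\alpha_v(af)=\alpha_{fv}(a)$, condition (4.3) gives $\mathcal L_t\subset\mathcal L_{t-1}$.

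If $\gamma\in\mathcal R^0$, then $\alpha_v\otimes_t\gamma$ is admissible. Indeed, it vanishes whenever $f_{t+1}=1$, which settles the gaps containing $t+1$. For gaps to the right of $t+1$ use $\gamma\in\mathcal R$, and for gaps to the left use (4.1). The following lemma is a converse.

**Lemma 4.2.** *Assume (4.3). Let $\nu\in\mathcal L_0$ be admissible, and suppose that for some $j$ it vanishes on words living in $(j,\infty)$. Then $\nu$ is a finite sum of terms $\alpha_v\otimes_t\gamma$ with $\gamma\in\mathcal R^0$.*

Proof: Suppose $j\ge1$, and let $\gamma$ be the restriction of $\nu$ to the sites $\ge j$. It has bounded density and $A\gamma=0$. By (4.5) it belongs to $\mathcal R^0$. The difference $\nu-\alpha_\emptyset\otimes_{j-1}\gamma$ satisfies the hypotheses with $j-1$ in place of $j$. We may therefore take $j=0$. Then (4.5) becomes

$$\nu(ab)=\nu(a)P(b)\quad\text{for every gap }(i,i+m]\text{ with }i\ge-m. \tag{4.6}$$

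If $a$ lives in $(-\infty,-m]$, then $\nu\in\mathcal L_0$ and (4.1) show that $\nu(a)$ is $P(a)$ times the total mass of $\nu$. Thus $\nu(a)=0$.

Let $F_t\nu$ be obtained by replacing the argument $f_t$ with the constant $\pi(f_t)$. The last two facts give $F_{1-m}\cdots F_0\nu=0$. Hence

$$\nu=\sum_{t=1-m}^0\nu_t,\qquad\nu_t=(I-F_t)F_{t+1}\cdots F_0\,\nu\in\mathcal L_{t-1}.$$

Fix the letters at sites $<t$, and regard $\nu_t$ as a measure on the sites $\ge t$. This section vanishes when $f_t=1$. It also factorizes across every gap contained in $[t,\infty)$. This follows from (4.6), because the letters to the right of such a gap sit at positive sites and are untouched by $F_t,\dots,F_0$. So every section lies in $\mathcal R^0$.

Write $\nu_t=\sum_i\alpha_{v_i}\otimes_{t-1}\gamma_i$ with the $\alpha_{v_i}$ linearly independent. Each $\gamma_i$ is then a linear combination of sections, and so lies in $\mathcal R^0$. □

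**Proposition 4.3.** *Assume (4.3), and let $D$ be a direction with $|D|_n^2\le K(n+1)$ for all $n$. For every $L\ge m$ there is a finite sum $D_L$ of elementary directions such that*

$$|D_L-D|_n\le K(n+1)^4L^{-1/2}\quad\text{for all }n,$$

*where $K$ does not depend on $n$ or $L$.*

Proof: We cut $D$ off outside $[1,L]$ without violating the constraints, and then average over translates.

*Step 1: a cutting operator.* Let $\mathcal E$ be the Hilbert space of functionals with $\mu(b1)=\mu(b)$ and

$$\|\mu\|_{\mathcal E}^2=\sum_{n\ge0}(n+1)^{-3}|\mu|_n^2<\infty .$$

Define $(J\mu)(fb)=\pi(f)\mu(b)$ and $(J\mu)(\emptyset)=\mu(\emptyset)$, so that $AJ=I$. The operator $A$ is bounded on $\mathcal E$, and by (4.3) so is $J$.

Let $\Pi$ be the orthogonal projection of $\mathcal E$ onto the span of the $\beta_u$ with $u$ of length at most $L+m$. This span has finite dimension. Put

$$\Theta\mu=\mu(\emptyset)J^mP+\sum_{i=0}^{m-1}J^i(I-JA)\,\Pi A^i\mu .$$

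The operator $\Theta$ has finite rank and preserves total mass. Its norm is bounded independently of $L$. It has three further properties.

(a) *Its range lies in $\mathcal R$.* We have $J^mP\in\mathcal R$ and $(I-JA)\mathcal R\subset\mathcal R^0$. If $\gamma\in\mathcal R^0$ and $i<m$, then $J^i\gamma\in\mathcal R$, because every gap beginning at one of the sites $1,\dots,i+1$ contains the site $i+1$.

(b) *It fixes $\beta_u$ when $u$ has length at most $L$.* Here $\Pi$ fixes $A^i\beta_u=\beta_{u1^i}$, and $A^m\beta_u=P(u)P$. The sum therefore telescopes.

(c) *If $1\le j\le m$ and $A^j\mu=0$, then $A^j\Theta\mu=0$.* The first term and the terms with $i\ge j$ vanish. The others are annihilated by $A^j$, because $A(I-JA)=0$.

Reading words from right to left gives a space $\mathcal E^-$ and an operator $\Theta^-$ with the mirror properties, with $\alpha_v$ in place of $\beta_u$.

*Step 2: the cut direction.* Regard $D$ as a function of placed words. Group the sites into $(-\infty,0]$, $[1,L]$ and $(L,\infty)$. Let $\mathcal M$ be the space of signed measures on $\mathcal A^L$ with norm $|\cdot|_L$. By (4.3), $D$ belongs to the Hilbert tensor product $\mathcal E^-\otimes\mathcal M\otimes\mathcal E$, with squared norm at most

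$$K\sum_{i,j\ge0}(i+1)^{-3}(j+1)^{-3}|D|^2_{i+L+j}\le KL .$$

Define $\nu=(\Theta^-\otimes I\otimes\Theta)D$. Its norm is at most $K\sqrt L$. It agrees with $D$ on words living in $[1,L]$, and so has total mass zero. By (a) and its mirror image, it vanishes on words living in $(L+m,\infty)$ or in $(-\infty,-m]$. The form of $\Theta^-$ and $\Theta$ shows that $\nu\in\mathcal L_{-m}$.

We claim that $\nu$ is admissible. Since its mass is zero, it suffices to find, for each gap $(i,i+m]$, a representation

$$\nu(ab)=\psi_1(a)P(b)+P(a)\psi_2(b).$$

There are three cases, together with their mirror images.

- If $i\ge L$, the representation follows from (a).
- If the gap lies in $[1,L]$, then $D$ has such a representation by (4.2). Both cutting operators leave the factors $P$ unchanged, by (b).
- If $i<L<i+m$, put $j=i+m-L$. For $a$ living in $(-\infty,i]$, let $\mu_a$ be the section $D(a\,\cdot)$ on the sites $>L$. By (4.2), $A^j$ annihilates $\mu_a-D(a)P-P(a)D$. Properties (b) and (c) give
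$$A^j\Theta\mu_a=D(a)P+P(a)A^j\Theta D .$$
Since $i\ge1$, the mirror image of (b) shows that applying $\Theta^-$ leaves the factor $P(a)$ unchanged.

This proves the claim. After a translation, Lemma 4.2 shows that $\nu$ is a finite sum of terms $\alpha_v\otimes_t\gamma$ with $\gamma\in\mathcal R^0$.

*Step 3: averaging.* For a word $z$ of length $n\ge1$, let

$$D_L(z)=\frac1L\sum_{t\in\mathbb Z}\nu(z\text{ placed at }t+1,\dots,t+n),$$

and put $D_L(\emptyset)=0$. Summing $\alpha_v\otimes_t\gamma$ over all placements gives (4.4). Hence $D_L$ is a finite sum of elementary directions.

There are $\max(L-n+1,0)$ placements inside $[1,L]$, and each contributes $D(z)$ to the sum. At most $2(n+m)$ other placements contribute. Each of these lies within distance $n+m$ of $[1,L]$. By (4.3) and the bound on the norm of $\nu$, each contributes a signed measure of norm at most $K(n+1)^3\sqrt L$. Therefore

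$$|D_L-D|_n\le\frac nL|D|_n+K(n+1)^4L^{-1/2},$$

and the assertion follows. □

### 4.4 Families of $m$-dependent laws

Fix $0<\delta<1$. Put $Sf=(1-\delta)f+\delta\pi(f)$, and for a functional $\mu$ put

$$(S\mu)(f_1\cdots f_n)=\mu\big((Sf_1)\cdots(Sf_n)\big).$$

On laws, $S$ replaces each symbol, independently with probability $\delta$, by a fresh draw from $\pi$. Since $S1=1$, it preserves (4.1) and sends directions at $P$ to directions at $SP$.

**Proposition 4.4.** *Let $D^{(1)},\dots,D^{(r)}$ be finite sums of elementary directions at $P$. There are functionals $P_\epsilon$, polynomial in $\epsilon\in\mathbb R^r$ on each word, such that $P_0=P$ and $\partial_jP_\epsilon|_{\epsilon=0}=D^{(j)}$. For all sufficiently small $\epsilon$, the functional $SP_\epsilon$ is a stationary $m$-dependent law with full support, and*

$$|\partial_j\log SP_\epsilon(x)|\le Kn,\qquad x\in\mathcal A^n,\ n\ge1. \tag{4.7}$$

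Proof: If $D^{(j)}=\sum_iD_{v_i,\gamma_i}$, define $B_j\mu=\sum_i\mu(v_i)\gamma_i$ on $\mathcal R$. Put $B_\epsilon=\sum_j\epsilon_jB_j$ and

$$P_\epsilon(f_1\cdots f_n)=\big[A_{f_n}(I+B_\epsilon)\cdots A_{f_1}(I+B_\epsilon)P\big](\emptyset).$$

Differentiation at $\epsilon=0$ gives (4.4). Since $AB_\epsilon=0$, the letter $1$ acts as $A$ for every $\epsilon$. Now $A$ fixes $P$, preserves mass, and satisfies $A^m\mu=\mu(\emptyset)P$ on $\mathcal R$. Hence $P_\epsilon$ satisfies (4.1), and so does $SP_\epsilon$.

It remains to prove positivity and (4.7). For a symbol $x$, let $e_x$ be the image under $S$ of its indicator. Then $\rho\le e_x\le1$, where $\rho=\delta\min\pi$. For a string $x$ of length $l\in[m,2m)$, put

$$M_x(\epsilon)=A_{e_{x_l}}(I+B_\epsilon)\cdots A_{e_{x_1}}(I+B_\epsilon).$$

Let $\mu\in\mathcal R$ be a nonnegative measure. Then

$$M_x(0)\mu\ge\rho^lA^l\mu=\rho^l\mu(\emptyset)P .$$

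In the polynomial $M_x(\epsilon)$, the coefficient of each nonconstant monomial is a sum of products containing some $B_j$. The operator $B_j$ sends a measure of total variation one to a measure with density bounded by $K$. The operators $A_{e_x}$ increase neither the total variation nor the supremum of the absolute density. So each such coefficient sends $\mu$ to a measure lying between $\pm K\mu(\emptyset)P$.

There are finitely many strings $x$ to consider. Hence, for all small $\epsilon$ and uniformly in $\mu$,

$$M_x(\epsilon)\mu\ge\tfrac12\rho^l\mu(\emptyset)P,\qquad\pm\,\partial_jM_x(\epsilon)\mu\le KM_x(\epsilon)\mu .$$

A string of length $n\ge m$ splits into at most $n$ pieces with lengths in $[m,2m)$. Iterating the first inequality gives positivity. The second inequality and the product rule give (4.7). Shorter strings are handled by summing over the missing symbols. □

### 4.5 The minimax theorem

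A loss $\ell:\mathbb R^r\to[0,\infty)$ is *bowl-shaped* if its sublevel sets are convex and symmetric. For an estimator $T_n$ based on $X_1,\dots,X_n$ and a set $U\subset\mathcal P$, write

$$\operatorname{Risk}(T_n,U)=\sup_{Q\in U}E_Q\,\ell\big(\sqrt n\,(T_n-\theta(Q))\big).$$

We use the following classical result [16, Lemma 7.6 and Theorem 8.11]. Suppose that $n$ independent observations have a positive density that is continuously differentiable in $\epsilon$ near $0$. Suppose that its Fisher information $\mathcal I(\epsilon)$ is continuous and nonsingular. Let $\vartheta(\epsilon)$ be differentiable at $0$, with derivative $\dot\vartheta$. Then, for bowl-shaped loss at scale $\sqrt n$, the minimax risk of estimating $\vartheta$ over any neighborhood of $0$ has lower limit at least $\int\ell\,dN(0,\dot\vartheta\,\mathcal I(0)^{-1}\dot\vartheta')$.

**Theorem 4.5.** *Assume (A1) and (A2). For every $P\in\mathcal P$ and every bounded continuous bowl-shaped loss $\ell$,*

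$$\inf_U\,\liminf_n\,\inf_{T_n}\operatorname{Risk}(T_n,U)=\inf_U\,\limsup_n\operatorname{Risk}(\hat\theta_n,U)=\int\ell\,dN(0,\Gamma_*(P)),$$

*where $U$ ranges over the neighborhoods of $P$ in $\mathcal P$ and $T_n$ over all estimators.*

Proof: The first expression is at most the second. If the second exceeded the third, there would be a sequence $Q_n\to P$ along a subsequence of which the risk of $\hat\theta_n$ exceeds the third by a fixed amount. This contradicts Theorem 4.1 and Anderson's lemma.

For the lower bound, fix an open neighborhood $U$ of $P$ and a number $\eta>0$. Write $\Gamma_*=\Gamma_*(P)$.

*Step 1: the least favorable directions.* Quantize each $X_t$ to the nearest of the first few points of a countable dense subset of $\mathcal X$. As the number of points grows, the quantized variable tends to $X_t$ in $L^p$. Let $P^0$ be the law of the quantized process, $\pi$ its marginal, and $\mathcal A$ the support of $\pi$.

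A local function $f$ of the quantized process is also an element of the space $\mathcal H$ belonging to $P$. Define the vector of functionals

$$D^0(f)=\langle\chi^*,f\rangle .$$

Its components are invariant under translation and vanish on constants. Since $\chi^*\perp\mathcal N$, they satisfy (4.2), so they are directions at $P^0$. By (3.1),

$$|\lambda'D^0|_n^2\le(n+m)\,\lambda'\Gamma_*\lambda. \tag{4.8}$$

Put $P^1=SP^0$ and $D^1=SD^0$. The bound (4.8) holds for $D^1$ relative to $P^1$.

The law $P^1$ satisfies (4.3). To see this, sum out the first $m$ symbols of $\tilde x$, or all of them if there are fewer. Since $\rho\le e_x\le1$, this multiplies each of $P^1(x\tilde x)$ and $P^1(\tilde x)$ by a factor in $[1,\rho^{-m}]$. After the summation, (4.1) gives exact factorization.

*Step 2: the family.* Apply Proposition 4.3 at $P^1$ to the components of $D^1$, obtaining a vector $D_L$. Apply Proposition 4.4 at $P^1$ to $D_L$, obtaining $P_\epsilon$. Put $Q_\epsilon=S(SP_\epsilon)$. For small $\epsilon$ these are stationary $m$-dependent laws, and $Q_0=S^3P^0$.

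If the quantization is fine enough and $\delta$ is then small enough, we have $Q_0\in U$. It follows that $Q_\epsilon\in U$ for all small $\epsilon$.

Let $\dot\vartheta$ be the derivative of $\epsilon\mapsto\theta(Q_\epsilon)$ at $0$. The derivative of $E_{Q_\epsilon}h$ is given by $(S^2D_L)(h)$. Let $L\to\infty$, then let $\delta\to0$, and then refine the quantization. By Proposition 4.3, (A1) and (3.1),

$$\dot\vartheta\longrightarrow\dot g(E_Ph)\langle h,\chi^*\rangle=\langle\chi,\chi^*\rangle=\Gamma_* . \tag{4.9}$$

*Step 3: reduction to independent observations.* Generate $Q_\epsilon$ from the law $SP_\epsilon$ by random replacements, and reveal which sites were replaced. Starting at time 1, cut time into cycles. A cycle ends as soon as it contains $m$ consecutive replaced sites. Its length $\tau$ has geometric tails, and the law of $\tau$ depends only on $\delta$ and $m$.

Unreplaced symbols in different cycles are separated by $m$ sites. Since $SP_\epsilon$ is stationary and $m$-dependent, the records of the cycles are independent and identically distributed.

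By (4.7), the score of one cycle is bounded by $K\tau$. Its Fisher information $\mathcal I(\epsilon)$ is therefore continuous. The unreplaced sites of a cycle lie among its first $\tau-m$ sites. Contraction of the norms under Markov kernels, (4.8) and Proposition 4.3 give

$$\lambda'\mathcal I(0)\lambda\le E\,|\lambda'D_L|^2_{\tau-m}\le E\Big(\sqrt{\tau\,\lambda'\Gamma_*\lambda}+K\tau^4L^{-1/2}|\lambda|\Big)^2 .$$

Here $K$ does not depend on $L$. Hence $\mathcal I(0)\le(E\tau)(\Gamma_*+\eta I)$ for large $L$.

Attach to each cycle an independent $N(H\epsilon,I)$ observation, with $H$ chosen so that the total information at $0$ equals $(E\tau)(\Gamma_*+\eta I)$. Additional observations can only lower the minimax risk.

The first $\lfloor(1+\eta)n/E\tau\rfloor$ cycles cover $[1,n]$ with a probability that tends to one and does not depend on $\epsilon$. Since $\ell$ is bounded, every $T_n$ can be reproduced from these cycles with a uniform $o(1)$ change in risk. The classical bound yields

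$$\liminf_n\inf_{T_n}\operatorname{Risk}(T_n,U)\ge\int\ell\,dN\Big(0,\ \tfrac1{1+\eta}\,\dot\vartheta(\Gamma_*+\eta I)^{-1}\dot\vartheta'\Big).$$

The left side does not depend on the construction. Pass to the limit (4.9), and then let $\eta\to0$. Since $\Gamma_*(\Gamma_*+\eta I)^{-1}\Gamma_*\to\Gamma_*$, the proof is complete. □

## 5 Further discussions

We return to the Wiener vector, with $\mathcal X=\mathbb R^{r+1}$ and $p>4$.

### 5.1 An unbounded loss with white signals

Let $r=1$. Let the $V_t$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Then $EV_t=0$ and $V_t^2-2=V_t$. Let the $\sigma_t$ be independent random signs, independent of the $V_t$, and put

$$(\varphi_t,y_t)=(\sigma_tV_t,\ \sigma_tV_{t+m}).$$

Replace each pair, independently with probability $\delta$, by an independent copy. The resulting process is $m$-dependent, with $R=2$, $\theta=0$ and $\xi_t=\varphi_ty_t$. The function

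$$c_t=(y_{t-m}^2-2)(\varphi_{t+m}^2-2)$$

belongs to $\mathcal N$.

Given the replacement pattern, each $\xi_t$ and each $c_t$ is a product of two independent copies of $V_0$. Two of these products use the same pair of variables only when they are $\xi_t$ and $c_t$ and none of the sites $t-m,t,t+m$ was replaced. Products of different pairs are uncorrelated. Therefore $\|\xi\|^2=\|c\|^2=4$ and $\langle\xi,c\rangle=4(1-\delta)^3$, so

$$\Gamma_0=1,\qquad\Gamma_*\le1-(1-\delta)^6 .$$

The ratio $\Gamma_*/\Gamma_0$ tends to zero with $\delta$.

Because of the random signs, every lagged product $X_iX_j'$ with $i\ne j$ has mean zero and is uncorrelated with all the $\xi_t$. Thus the signals are white, and corrections by sample autocovariances, as in [10], gain nothing here.

### 5.2 When least squares is optimal

**Proposition 5.1.** *For the Wiener vector, under (A2) with $\mathcal X=\mathbb R^{r+1}$, the following hold.*

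*(i) $\Gamma_*=\Gamma_0$ if and only if $E[\xi_1+\dots+\xi_m\mid X_t,\ t\notin[1,m]]$ is the sum of a function of $(X_t)_{t\le0}$ and a function of $(X_t)_{t>m}$.*

*(ii) If $P$ is $m_0$-dependent and $m\ge2m_0$, then $\Gamma_*=\Gamma_0$. This can fail whenever $m_0\le m<2m_0$.*

*(iii) The set of laws with $\Gamma_*\ne\Gamma_0$ is open and dense in $\mathcal P$.*

Proof: Equality means that $\xi\perp\mathcal N$. For $a,b$ as in the definition of $\mathcal N$, independence gives $\langle\xi,ab\rangle=E[(\xi_1+\dots+\xi_m)ab]$. In $L^2$ of two independent $\sigma$-fields, the orthogonal complement of the products of centered functions consists of the additive functions. This proves (i).

In (ii), for each $t\in[1,m]$, either $a$ is independent of $(\xi_t,b)$ or $b$ is independent of $(a,\xi_t)$. So $E\xi_tab=0$. For sharpness, take the example of Section 5.1 with $m_0$ in place of $m$. The two factors of $c_t$ are $2m_0$ apart, so $c_t\in\mathcal N$ when $m<2m_0$. Adding independent white regressors and rescaling puts this example in $\mathcal P$ for any $r$ and $M$.

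The set in (iii) is open, because it is the union over $j$ of the sets where the continuous function $\langle\xi,c_j\rangle$ is nonzero. Here the $c_j$ are those of Section 3.2. By the example, the set contains a law $\tilde P$, with $\langle\xi,c_j\rangle\neq0$ for some $j$.

Given $P$, take independent processes with laws $P$ and $\tilde P$. At each time, independently, use the second with probability $u$ and the first otherwise. The resulting law lies in $\mathcal P$ and tends to $P$ as $u\to0$. The quantity $\langle\xi,c_j\rangle$ is a rational function of $u$ and is nonzero at $u=1$. It therefore vanishes for only finitely many $u$. □

Together with Theorem 4.5, part (ii) gives a precise sense in which the covariance of [1] cannot be improved by any estimator. This is so whenever the known bound on the range of dependence is at least twice the true range.

### 5.3 A few remarks

For centered Gaussian signals, $\xi$ lies in the second Wiener chaos, and the second-chaos component of $ab$ is the product of the linear components of $a$ and $b$. Hence sample autocovariances at lags greater than $m$ already yield $\Gamma_*$ in this case. Section 5.1 shows that they do not suffice in general.

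For a fixed law, the term $g(\bar h)$ in (3.3) may be replaced by any estimator with the expansion $\theta+n^{-1}R^{-1}\sum_{i\le n}\xi_i+o_p(n^{-1/2})$, without changing the limit in Theorem 4.1. This is the expansion obtained in [1], under the hypotheses stated there, for the averaged iterates.

The correction relies on a valid bound $m$ for the range of dependence, and it uses the inverse of the sample matrix $\overline{\varphi\varphi'}$. We have not shown that $\Gamma_*$ can be attained at a cost per sample that is linear in $r$.
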